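# Minimax Rates for Nonparametric Mean-Covariance Regression in Longitudinal Studies with a Growing Number of Visits

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the modified Cholesky model in which the mean, the generalized autoregressive coefficients and the log-innovation variances are unknown smooth functions of time. Pan, Ye and Li (2009) stated consistency results for this model. We determine the minimax order of the mean squared error of all three functions at interior points, for $n$ subjects with about $m$ random visits each. We assume Hölder smoothness at least two, sub-Gaussian innovations and uniformly sub-exponential responses, and we let $m$ be bounded or grow up to an explicit power of $n$. For an autoregressive function with smoothness $\beta$ and $d\in\{1,2\}$ arguments, the rate is $(nm^2)^{-2\beta/(2\beta+d)}+n^{-2\beta/(2\beta+d-1)}$. At times on which later responses depend appreciably, a mean with smoothness $\alpha$ has the rate $(nm^2)^{-2\alpha/(2\alpha+1)}$, which for growing $m$ is faster than the rate for $nm$ independent observations. Some limit on $m$ is necessary: for $d=2$, the autoregressive function has no uniformly consistent estimator when $m\ge n^{\beta+1/2}$.

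*Keywords:* Covariance modelling; Longitudinal studies; Minimax rate; Modified Cholesky decomposition; Phase transition; Two-step estimation.

## 1 Introduction

The modified Cholesky decomposition turns covariance modelling into regression with unconstrained parameters (Pourahmadi, 1999). Wu and Pourahmadi (2003) smoothed these parameters for balanced data. For unbalanced data, Pan, Ye and Li (2009) modelled the mean, the generalized autoregressive coefficients and the log-innovation variances by smooth functions $f$, $g$ and $q$. Their Theorem 1 gives a mean squared error of the usual local linear form for $f$. Their Theorem 2 asserts consistency for $q$ and for stationary $g$, without rates.

Leng, Zhang and Pan (2010) developed spline theory for a version with parametric autoregressive coefficients. Lin and Pan (2013) studied uniform consistency and asymptotic normality of a modified local linear method, and Blake and Lee (2020) fitted a bivariate $g$ by smoothing splines. For the mean, with bounded cluster sizes, using the correlation can improve the constant in the risk but not its order; see Wang (2003), Chen and Jin (2005) and Yao and Li (2013). To our knowledge, minimax rates in the fully nonparametric model, and their dependence on the number of visits, have not been determined.

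That dependence is well studied for a random curve observed with noise; see Li and Hsing (2010), Cai and Yuan (2011), Zhang and Wang (2016), Terada and Yara (2026) and Yan and Yao (2026). In that model the mean has the rate $(nm)^{-2\alpha/(2\alpha+1)}+n^{-1}$, and covariance smoothing produces terms in $nm^2$, including one-dimensional terms under symmetry (Nembe, 2026). Those results do not cover the Cholesky model, where the covariance of two responses depends on all earlier visit times and $g$ describes the inverse covariance. Verzelen (2010) obtained minimax results for banded and sparse Cholesky factors of a fixed vector.

In this paper we prove matching upper and lower bounds for $f$, $g$ and $q$, with all three unknown. They hold at interior points under conditions (i)–(v) of Section 4: smoothness at least two, random visits, sub-Gaussian innovations, stable responses and an explicit polynomial bound on $m$. Three findings are specific to growing $m$. First, modelling the covariance can improve the *order* of the risk for the mean. Second, the best rate for a bivariate $g$ is one-dimensional and never parametric. Third, the minimax risk for a bivariate $g$ is not monotone in $m$, and with sufficiently many visits it does not tend to zero.

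The estimators smooth raw regression estimates, following the two-step idea of Fan and Zhang (2000) and Wu and Pourahmadi (2003). We form the raw estimates in short intervals of calendar time, so that their errors are martingale differences up to a small bias. We then need only lower bounds on the design. These come from the small-ball method (Koltchinskii and Mendelson, 2015) and two inequalities for the Cholesky factor.

Section 2 gives the model and Section 3 the estimators. The theorems are stated in Section 4, illustrated in Section 5 and discussed in Section 6. All remaining proofs are in the Appendices.

## 2 Nonparametric models for the mean and covariance

Subjects are independent. Subject $i$ has responses $y_{ij}$ at times $0\le t_{i1}<\dots<t_{im_i}\le1$, collected in the vector $t_i$, and

$$
y_{ij}=f(t_{ij})+r_{ij},\qquad r_{ij}=\sum_{k<j}g(t_{ij},t_{ik})r_{ik}+\varepsilon_{ij},\qquad \varepsilon_{ij}=e^{q(t_{ij})/2}e_{ij}. \tag{2.1}
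$$

Given $t_i$, the $e_{ij}$ are independent with mean zero and variance one. Let $T_i$ be unit lower triangular with entries $-g(t_{ij},t_{ik})$ below the diagonal, and let $D_i=\mathrm{diag}\{e^{q(t_{ij})}\}$. The conditional covariance matrix then satisfies $\Sigma_i^{-1}=T_i'D_i^{-1}T_i$.

We write $d=1$ for the stationary model, in which $g(t,s)$ depends only on $t-s$, and $d=2$ for the general model. Fix $0<\eta\le1/4$. We estimate $f(t_0)$ and $q(t_0)$ for $t_0\in[\eta,1-\eta]$, and $g(t_0,s_0)$ when also $\eta\le s_0\le t_0-\eta$. These are the *interior points*.

The smoothness indices of $f,g,q$ are $\alpha,\beta,\gamma\ge2$. The integer $m\ge2$ is the order of the number of visits, and $L$ is the bound used in Section 4.

## 3 Two-step estimation of mean-covariance structures

### 3.1 Raw estimation

Fix an integer $p\ge\max(\alpha,\beta,\gamma)$ and put

$$
M=\left\lfloor \frac{\min\{(nm^2)^{1/3},\,n\}}{\log^2n}\right\rfloor,\qquad \delta=\frac1{\max(M,m)} .
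$$

Divide $[0,1)$ into *bins* $I_\nu=[\nu\delta,(\nu+1)\delta)$ and, separately, into $M$ equal *cells*.

Consider a bin $I_\nu=[\tau,\tau+\delta)$. Let $\mathcal S_\nu$ be the set of subjects with a visit in it, and let $N_\nu=|\mathcal S_\nu|$. A superscript $\circ$ marks the subject's first visit in the bin. Regress $y_i^\circ$, $i\in\mathcal S_\nu$, by least squares on

$$
F_i(a,u,v)=a(t_i^\circ)+\sum_{k:\,t_{ik}<\tau}\{u(t_i^\circ,t_{ik})+v(t_i^\circ,t_{ik})y_{ik}\}. \tag{3.1}
$$

Here $a$ is a polynomial of degree at most $p$. On each rectangle $I_\nu\times\text{cell}$, the functions $u$ and $v$ are polynomials of total degree at most $2p$ and $p$, respectively. The term $u$ stands for $-g(t,s)f(s)$. Leaving it unrestricted makes the regression linear, with $O(M)$ coefficients.

Take the solution with smallest coefficient norm, and call its last two components $\tilde u$ and $\tilde g$ on $I_\nu\times[0,\tau)$. Let $\tilde\sigma_\nu^2$ be the residual sum of squares divided by its degrees of freedom, and let $\bar y_\nu$ be the average of the $y_i^\circ$.

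### 3.2 Estimators of the mean

For a bandwidth $h$, put $X(t)=(1,(t-t_0)/h,\dots,((t-t_0)/h)^p)'$, and let $\bar X_\nu$ be the average of $X(t_i^\circ)$ over $\mathcal S_\nu$. Regress $\bar y_\nu$ on $\bar X_\nu$, using the bins contained in $[t_0-h,t_0+h]$. The intercept is $\hat f(t_0)$.

A second estimator uses the relation $u=-gf$. Divide $[t_0,1]$ into $J=\lceil4L/\eta\rceil$ equal intervals and discard the first and last. For each remaining interval $Q$, set

$$
w_Q(t,s)=\frac{1\{t\in Q,\ |s-t_0|\le h\}}{|Q|h},\qquad
\hat\Gamma_Q=\iint w_QX(s)X(s)'\tilde g,\qquad \hat\zeta_Q=-\iint w_QX(s)\tilde u .
$$

Choose $Q$ to maximize the smallest singular value of $\hat\Gamma_Q$. The first coordinate of $\hat\Gamma_Q^{-1}\hat\zeta_Q$ is $\hat f^\dagger(t_0)$.

### 3.3 Estimators of the covariance functions

Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,p$. Write $K_h=h^{-1}K(\cdot/h)$. Define $\hat g(t_0,s_0)=\iint w\tilde g$, where

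$$
w(t,s)=\begin{cases}\eta^{-1}1\{|t-t_0|\le\eta/2\}\,K_h(t-s-t_0+s_0),&d=1,\\ K_h(t-t_0)K_h(s-s_0),&d=2.\end{cases} \tag{3.2}
$$

Define $\hat\sigma^2(t_0)$ in the same way as $\hat f(t_0)$, with $\tilde\sigma^2_\nu$ in place of $\bar y_\nu$. Truncate it to $[e^{-L},e^L]$ and put $\hat q=\log\hat\sigma^2$. The other estimators are truncated to $[-L,L]$. Any estimator that is undefined is set to zero.

### 3.4 Choice of bandwidths

We take $h=(nm)^{-1/(2\alpha+1)}$ for $\hat f$, $h=(nm^2)^{-1/(2\alpha+1)}$ for $\hat f^\dagger$, and $h=(nm)^{-1/(2\gamma+1)}$ for $\hat q$. For $\hat g$ we take

$$
h=\max\{(nm^2)^{-1/(2\beta+d)},\ n^{-1/(2\beta+d-1)}\}.
$$

## 4 Asymptotic properties

The Hölder ball of order $\beta$ and radius $L$ consists of functions whose derivatives of order less than $\beta$ are bounded by $L$, with the highest ones Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Fix $L\ge2$. Let $\Theta_d$ be the set of models (2.1) with the given $d$ that satisfy (i)–(iv) below.

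(i) *The functions $f$, $g$, $q$ lie in Hölder balls of radius $L$ and orders $\alpha,\beta,\gamma\ge2$. The domain of $g$ is $\{0\le s\le t\le1\}$.*

(ii) *The $m_i$ are nonrandom, $1\le m_i\le Lm$, and at least $n/L$ subjects have $m_i\ge m$. The law of $t_i$ lies between $L^{-1}$ and $L$ times that of an ordered sample of size $m_i$ from an unknown density $\varphi_i$ on $[0,1]$, where $L^{-1}\le\varphi_i\le L$.*

(iii) *$E\{\exp(xe_{ij})\mid t_i\}\le\exp(Lx^2)$ for all real $x$.*

(iv) *$E\{\exp(|r_{ij}|/L)\mid t_{ij}\}\le2$.*

The upper bounds also require the following growth condition.

(v) *$2\le m\le n^\kappa$, for a fixed $\kappa<(2\alpha_*-1)/3$, where $\alpha_*=\min(\alpha,\beta)$.*

Condition (iv) excludes explosive responses. After enlarging $L$, it is automatic for bounded $m$, and it holds for normal responses with bounded variances. No bound on $\Sigma_i^{-1}$ that is uniform in $m$ is assumed.

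Write $R(\cdot,\Theta)$ for the supremum of the mean squared error over $\Theta$ and over interior points. Constants $c,C>0$ depend only on the fixed quantities above, and never on $n$ or $m$. All statements are for sufficiently large $n$.

**Theorem 1.** Assume (v).

(a) For $d=1,2$,
$$
R(\hat f,\Theta_d)\le C\{(nm)^{-2\alpha/(2\alpha+1)}+n^{-1}\}.
$$

(b) For interior $t_0$, let $\Theta^\dagger(t_0)$ consist of the models in $\Theta_2$ with $\max_{t\ge t_0}|g(t,t_0)|\ge\eta$. Then
$$
\sup_{\Theta^\dagger(t_0)}E\{\hat f^\dagger(t_0)-f(t_0)\}^2\le C(nm^2)^{-2\alpha/(2\alpha+1)}.
$$

**Theorem 2.** Assume (v). For $d=1,2$,
$$
R(\hat g,\Theta_d)\le C\{(nm^2)^{-2\beta/(2\beta+d)}+n^{-2\beta/(2\beta+d-1)}\},\qquad
R(\hat q,\Theta_d)\le C(nm)^{-2\gamma/(2\gamma+1)}.
$$

Both theorems are proved in Appendix B. The next two results do not require (v).

**Theorem 3.** Let $L\ge L_0(\alpha,\beta,\gamma,\eta)$, a sufficiently large constant. For every $m\ge2$, each bound in Theorems 1 and 2, with $c$ in place of $C$, is a lower bound on the corresponding risk of every estimator. Thus, under (v), all four rates are minimax.

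**Theorem 4.** For such $L$ and every $m\ge2$, every estimator $\check g$ satisfies
$$
R(\check g,\Theta_2)\ge c\min\{1,\ m^2n^{-2\beta-1}\}.
$$

These are proved in Appendix C, using only normal innovations, uniform visit times and $m_i=m$.

## 5 Illustrations

### 5.1 Smoothness of order two

For $\alpha=\beta=\gamma=2$, condition (v) allows $m\le n^\kappa$ for any $\kappa<1$. Table 1 lists the resulting rates.

*Table 1: Minimax mean squared errors for smoothness two.*

| Target | Rate | Transition |
|---|---|---|
| $f$ | $(nm)^{-4/5}+n^{-1}$ | $m\asymp n^{1/4}$ |
| $f(t_0)$ over $\Theta^\dagger(t_0)$ | $(nm^2)^{-4/5}$ | none |
| stationary $g$ | $(nm^2)^{-4/5}+n^{-1}$ | $m\asymp n^{1/8}$ |
| general $g$ | $(nm^2)^{-2/3}+n^{-4/5}$ | $m\asymp n^{1/10}$ |
| $q$ | $(nm)^{-4/5}$ | none |

With visit intensity of order $m$, the formula in Theorem 1 of Pan, Ye and Li (2009) has optimized order $(nm)^{-4/5}$. The second row improves this by the factor $m^{-4/5}$, and is $o\{(nm)^{-1}\}$ when $m\gg n^{1/3}$. The gain arises because the mean at $t_0$ enters the prediction of many later responses.

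### 5.2 The local likelihood estimator of $g$

A new estimator of $g$ is needed even for bounded $m$. In equations (3.9)–(3.10) of Pan, Ye and Li (2009), as printed, the kernel multiplies the regressors but not the response.

Take $m_i=2$, uniform times, normal innovations, known $f=q=0$, $g\equiv1$ and the Epanechnikov kernel. Put $U_i=t_{i2}-t_{i1}-t^*$ and $Z_i=(1,U_i/h)'$. Their stationary estimator at lag $t^*\in(0,1)$ is the first coordinate of

$$
\Big\{n^{-1}\sum_i r_{i1}^2K_h(U_i)Z_iZ_i'\Big\}^{-1}\,n^{-1}\sum_i r_{i1}r_{i2}K_h^{1/2}(U_i)Z_i .
$$

If $h\to0$ and $nh\to\infty$, the matrix in braces has a positive definite limit in probability. The last factor has expected norm $O(h^{1/2})$. The estimator therefore tends to $0$, although $g\equiv1$.

## 6 Discussion

Under (i)–(v), we have replaced consistency by the exact order of the minimax risk for all three functions. The results concern orders only. They give no leading constants or limit distributions, and for bounded $m$ the order for the mean is the classical one. The tuning uses the smoothness indices and $L$, and we have not studied numerical performance.

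Theorem 1(b) requires autoregressive coefficients that do not shrink with $m$. Our stable examples of this kind have negative feedback, and the result does not apply when all coefficients are $O(1/m)$ with $m\to\infty$.

Theorem 4 shows that, for $d=2$, a polynomial restriction such as (v) cannot be removed. We do not claim that its exponent is sharp. The exact risk beyond (v) remains open.

## Appendix A. *Auxiliary results*

Throughout Appendices A and B we assume (i)–(v). For large $n$,

$$
nm^3\le M^{2\alpha_*},\qquad M^2\le nm,\qquad nm\delta\min(1,m/M)\ge M\log^2n. \tag{A.1}
$$

For the first inequality, write $m=n^x$. The concave function $2\alpha_*\min\{(1+2x)/3,1\}-1-3x$ is positive at $0$ and at $\kappa$, so it is bounded away from zero between them. The second follows from $\min\{(nm^2)^{1/3},n\}\le(nm^2)^{1/4}n^{1/4}$. For the third, consider $M\ge m$ and $M<m$ separately.

Call a probability *negligible* if it is smaller than every power of $1/n$. Since the estimators are truncated and $m\le n^\kappa$, events of negligible probability can be ignored in the risk bounds.

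Let $\mathcal F_\nu$ be generated by all visit times and by all responses observed before $I_\nu$. Given $\mathcal F_\nu$, the innovations $\varepsilon_i^\circ$, $i\in\mathcal S_\nu$, are independent, centred and uniformly sub-Gaussian. They are $\mathcal F_{\nu+1}$-measurable.

Let $f^*$ be a Taylor polynomial of $f$ on each cell. For a given bin, let $a^*$ be a Taylor polynomial of $f$ on that bin. Let $v^*$ be a Taylor polynomial of $g$ on each rectangle in $I_\nu\times[0,\tau)$, and put $u^*=-f^*v^*$. Then $|f-f^*|$ and $|f-a^*|$ are at most $CM^{-\alpha}$, and $|g-v^*|\le CM^{-\beta}$. Moreover,

$$
y_i^\circ=F_i(a^*,u^*,v^*)+\rho_i+\varepsilon_i^\circ, \tag{A.2}
$$

$$
\rho_i=(f-a^*)(t_i^\circ)+\sum_{t_{ik}<\tau}\{(g-v^*)(t_i^\circ,t_{ik})r_{ik}+v^*(t_i^\circ,t_{ik})(f^*-f)(t_{ik})\}.
$$

Write $\rho_\nu$ and $\varepsilon_\nu$ for the vectors belonging to bin $\nu$. The first is $\mathcal F_\nu$-measurable. Since subject $i$ occurs in at most $m_i$ bins,

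$$
\sum_\nu|\rho_\nu|^2\le CM^{-2\alpha_*}\sum_im_i\Big(m+\sum_j|r_{ij}|\Big)^2 .
$$

With $\|\cdot\|_k$ the $L^k$ norm, (iv) and (A.1) give, for every fixed $k$,

$$
\Big\|\sum_\nu|\rho_\nu|^2\Big\|_k\le C_k\,nm^3M^{-2\alpha_*}\le C_k. \tag{A.3}
$$

The first lemma is the Vapnik–Chervonenkis relative deviation bound (see Anthony and Shawe-Taylor, 1993). We include the proof because our vectors are not identically distributed.

**Lemma A.1.** Let $Z_1,\dots,Z_n\in\mathbb R^D$ be independent. Put $B(\theta)=\sum_i1\{|\theta'Z_i|\ge1\}$ and $\mu(\theta)=EB(\theta)$, and let $\mu_0\ge8$. Except with probability $2(2n+1)^{2D+2}e^{-\mu_0/24}$, every $\theta$ with $\mu(\theta)\ge\mu_0$ satisfies $B(\theta)\ge\mu(\theta)/4$.

*Proof.* Suppose $\theta$ violates the conclusion, and let $B'$ be its count in an independent copy of the sample. By Chebyshev's inequality, $B'\ge\mu/2$ with probability at least $1/2$. In that case $B'-B\ge\{(B+B')\mu_0/12\}^{1/2}>0$.

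Now swap each vector with its copy independently at random. For a fixed pattern of $2n$ indicators, Hoeffding's inequality bounds the probability of the last event by $e^{-\mu_0/24}$. Unions of two half-spaces produce at most $(2n+1)^{2D+2}$ patterns. ∎

The next lemma is the main step.

**Lemma A.2.** Fix $\eta_0,C_0>0$, and let $1/M\le h\le1$. Let $I_\nu=[\tau,\tau+\delta)\subset[0,1-\eta_0]$, and let $W\subset[\eta_0,\tau)$ be a union of at most $C_0Mh$ cells. Write $\|z\|_W=(\delta h)^{-1}\int_{I_\nu}\int_W|z|$. There is an event $G_\nu\in\mathcal F_\nu$, of probability at least $1-e^{-M}$, on which all $(a,u,v)$ satisfy

$$
\sum_{i\in\mathcal S_\nu}F_i^2\ge c\,n\delta\min(1,m^2h)\,\|v\|_W^2, \tag{A.4}
$$

$$
\sum_{i\in\mathcal S_\nu}F_i^2\ge c\,n\delta\,m^2h\,\|u+f^*v\|_W^2. \tag{A.5}
$$

*Proof. Step 1: reduction to one subject.* Apply Lemma A.1 to the regressor vectors, set to zero for $i\notin\mathcal S_\nu$. Take $\mu_0=c_0nm\delta\min(1,m/M)$ with $c_0$ a small constant. Since $D\le CM$, (A.1) makes the exceptional probability at most $e^{-M}$. Off the exceptional event, simultaneously for all $(a,u,v)$ and $x>0$,

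$$
\mu:=\sum_iP(i\in\mathcal S_\nu,\ F_i^2\ge x)\ge\mu_0\quad\Longrightarrow\quad\sum_iF_i^2\ge\mu x/4 .
$$

Put $V_i=E(F_i^2\mid t_i)$. Given $t_i$, $F_i$ is a constant plus a linear combination of the $e_{ij}$, so $E(F_i^4\mid t_i)\le CV_i^2$. The Paley–Zygmund inequality gives $P(F_i^2\ge V_i/2\mid t_i)\ge c$. It remains to bound probabilities concerning $t_i$ from below. By (ii), we may treat the unordered times as independent and retain only subjects with $m_i\ge m$.

For $I'\subset I_\nu$, the probability of exactly one visit in $I_\nu$, located in $I'$, is at least $cm|I'|$, because $m\delta\le1$. Given its location $t$, the other $m_i-1\ge m/2$ times are independent, with density between $1/L$ and $2L$ outside $I_\nu$.

We shall find a set $I'$ with $|I'|\ge c\delta$ and numbers $\pi\ge c\min(1,m/M)$ and $x>0$ such that, for each $t\in I'$, the conditional probability of $V_i\ge x$ is at least $\pi$. The preceding facts then give

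$$
\sum_iF_i^2\ge c\,nm\delta\,\pi x. \tag{A.6}
$$

*Step 2: a level set.* Let $z$ be a polynomial of degree at most $2p$ on each rectangle, with $\|z\|_W=1$. Order the suprema of $|z|$ on the rectangles of $I_\nu\times W$ as $\lambda_1\ge\lambda_2\ge\cdots$. Then

$$
Mh\le\sum_j\lambda_j\le2(C_0Mh)^{1/2}\max_jj^{1/2}\lambda_j .
$$

Hence $j\lambda_j^2\ge cMh$ for some $j\le C_0Mh$.

By equivalence of norms on polynomials of bounded degree, $|z|$ exceeds half its supremum on a fixed fraction of each rectangle. Put $\lambda=\lambda_j/2$ and $\ell=cj/M$. Fubini's theorem gives a set of $t\in I_\nu$, of measure at least $c\delta$, on which $A_t=\{s\in W:|z(t,s)|\ge\lambda\}$ has measure at least $\ell$. Also

$$
\lambda\ge c_1,\qquad \ell\ge c/M,\qquad \lambda^2\ell\ge ch, \tag{A.7}
$$

for a constant $c_1>0$.

*Step 3: proof of (A.4).* Normalize $\|v\|_W=1$ and apply Step 2 with $z=v$. Let $\Sigma$ and $T$ refer to the subject's visits before $\tau$, and write $v_k=v(t,t_{ik})$. For every vector $b\ne0$, the Cauchy–Schwarz inequality gives

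$$
V_i\ge v'\Sigma v\ge\frac{(v'b)^2}{b'\Sigma^{-1}b}\ge e^{-L}\frac{(v'b)^2}{|Tb|^2}.
$$

Take $b$ to be the $k$th coordinate vector, and then the difference of the $k$th and $(k-1)$th. Since $g$ is bounded and Lipschitz,

$$
V_i\ge\frac{c\,v_k^2}{m},\qquad V_i\ge\frac{c\,(v_k-v_{k-1})^2}{1+m(t_{ik}-t_{i,k-1})^2}. \tag{A.8}
$$

Let $B_t=\{s<\tau:|v(t,s)|\ge\lambda/2\}$, which contains $A_t$.

If $|B_t|\ge1/(8L^2m)$, a visit falls in $B_t$ with probability at least $c$. The first inequality in (A.8) then allows $(\pi,x)=(c,c/m)$.

Otherwise, suppose a specified unordered visit falls at $s\in A_t$. The probability that another visit falls in $B_t$ is at most $1/4$. For $m$ above a constant $m_0$, the probability that no visit falls in $(s-m^{-1/2},s)$ is also at most $1/4$. When neither event occurs, the second inequality in (A.8) gives $V_i\ge c\lambda^2$. For $m\le m_0$, we exclude only the first event and use the first inequality. The resulting events are disjoint for different specified visits, because each has only one visit in $B_t$. We may therefore take $(\pi,x)=(cm\ell,c\lambda^2)$.

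One of the two cases holds on at least half of the set of $t$ from Step 2. In either case, (A.7) gives $\pi\ge c\min(1,m/M)$ and $\pi x\ge cm^{-1}\min(1,m^2h)$. Thus (A.6) proves (A.4).

*Step 4: proof of (A.5).* Normalize $\|u+f^*v\|_W=1$ and apply Step 2 with $z=u+f^*v$.

Suppose first that $|(f-f^*)v|>c_1/2$ somewhere on $I_\nu\times W$. Equivalence of norms gives $\sup_{I_\nu\times W}|v|\le CMh\|v\|_W$, so $\|v\|_W\ge cM^{\alpha-1}/h$. By (A.1), $M^{2\alpha-2}\ge m^2$. Hence (A.4) implies (A.5).

Otherwise $\zeta(s)=\{u(t,s)+f(s)v(t,s)\}1\{s<\tau\}$ satisfies $|\zeta|\ge\lambda/2$ on $A_t$. With $U_k$ the other unordered times,

$$
V_i\ge Y^2,\qquad Y=E(F_i\mid t_i)=a(t)+\sum_k\zeta(U_k).
$$

Let $Y'$ be an independent copy of $Y$, given $t$. Then $Y-Y'=\sum_k\Delta_k$, with independent symmetric summands. Since $\zeta$ vanishes on $[1-\eta_0,1]$, we have $P(|\Delta_k|\ge\lambda/2)\ge c\ell$.

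Apply the Paley–Zygmund inequality to the binomial count of these events. With probability at least $c\min(1,m\ell)$, it gives $\sum_k\Delta_k^2\ge c\lambda^2\max(1,m\ell)$. The same inequality, applied to the signs, shows that $(Y-Y')^2\ge\frac12\sum_k\Delta_k^2$ with probability at least $1/12$, given the $|\Delta_k|$.

Finally, $P(|Y-Y'|\ge2y)\le2P(|Y|\ge y)$. We may therefore take $\pi=c\min(1,m\ell)$ and $x=c\lambda^2\max(1,m\ell)$. Then $\pi x\ge cmh$, and (A.6) proves (A.5). ∎

Let $1/M\le h\le1$. Call a nonrandom weight $w$ *admissible of type $d$* if:

- $|w|\le Ch^{-d}$;
- its support lies in $\{s\ge c,\ s+c\le t\le1-c\}$ and meets at most $Ch^{d-1}/\delta$ strips $I_\nu\times[0,1]$;
- within each strip, its support in $s$ lies in an interval of length $Ch$.

**Lemma A.3.** For such $w$ there is an event $G$, whose complement has negligible probability, such that for every fixed $k\ge2$,

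$$
\Big\|1_G\iint w(\tilde g-v^*)\Big\|_k^2\le C_kh^{1-d}\Big(\frac1n+\frac1{nm^2h}\Big),\qquad
\Big\|1_G\iint w(\tilde u+f^*\tilde g)\Big\|_k^2\le\frac{C_kh^{1-d}}{nm^2h}.
$$

*Proof.* In each relevant strip, let $W$ be the union of the cells meeting the support. Let $G$ be the intersection of the events $G_\nu$ from Lemma A.2.

Put $\Lambda_\nu(a,u,v)=\int_{I_\nu}\int wv$ and $\epsilon=n^{-1}+(nm^2h)^{-1}$. Since $|\Lambda_\nu|\le C\delta h^{1-d}\|v\|_W$, (A.4) gives $\Lambda_\nu^2\le C\delta h^{2-2d}\epsilon\sum_iF_i^2$ on $G_\nu$. There is consequently a vector $\omega_\nu$ in the column space of the regression such that

$$
\Lambda_\nu(a,u,v)=\omega_\nu'F(a,u,v),\qquad |\omega_\nu|^2\le C\delta h^{2-2d}\epsilon .
$$

Set $\omega_\nu=0$ off $G_\nu$. This vector is $\mathcal F_\nu$-measurable, and the deterministic bounds on $|\omega_\nu|^2$ sum to at most $Ch^{1-d}\epsilon$. By the normal equations and (A.2), on $G$,

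$$
\iint w(\tilde g-v^*)=\sum_\nu\omega_\nu'\varepsilon_\nu+\sum_\nu\omega_\nu'\rho_\nu .
$$

Successive conditioning shows that the first sum is sub-Gaussian with variance proxy $Ch^{1-d}\epsilon$. The second sum has the required bound by the Cauchy–Schwarz inequality and (A.3).

For the other assertion, use $\Lambda_\nu=\int_{I_\nu}\int w(u+f^*v)$, which vanishes at $(a^*,u^*,v^*)$. Repeat the argument with (A.5) and $\epsilon=(nm^2h)^{-1}$. ∎

## Appendix B. *Proofs of Theorems 1 and 2*

**Smoothing across bins.** Each subject with $m_i\ge m$ visits a given bin with probability at least $cm\delta$. By Chernoff's bound and (A.1), $N_\nu\ge cnm\delta$ for all $\nu$, except with negligible probability. For $\hat f$ and $\hat q$ we work on this event, which depends only on the times.

Their bandwidths are at least $(nm)^{-1/5}$, whereas $\delta\le C(nm)^{-1/3}\log^2n$. Thus $\delta/h\to0$. The matrix $(\delta/h)\sum_\nu\bar X_\nu\bar X_\nu'$ therefore converges, uniformly in the times, to the positive definite moment matrix

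$$
H=\Big(\int_{-1}^1x^{j+k}\,dx\Big)_{0\le j,k\le p}.
$$

The intercept weights $l_\nu$ satisfy $|l_\nu|\le C\delta/h$ and reproduce polynomials of degree $p$. For $\psi$ in a Hölder ball of order $b\le p$, it follows that

$$
\Big|\sum_\nu l_\nu N_\nu^{-1}\sum_{i\in\mathcal S_\nu}\psi(t_i^\circ)-\psi(t_0)\Big|\le Ch^b. \tag{B.1}
$$

**Proof of Theorem 1(a).** By (B.1), the conditional bias is $O(h^\alpha)$. Each residual enters with a coefficient at most $C/(nmh)$, and subjects are independent and centred given the times.

Let $n_i$ count the visits of subject $i$ within $h$ of $t_0$, and let $\sum^*$ sum over these visits. By (ii) and (iv),

$$
E\Big({\sum}^*|r_{ij}|\Big)^2\le(En_i^3)^{1/2}\Big(E{\sum}^*r_{ij}^4\Big)^{1/2}\le C(mh+m^2h^2).
$$

The risk is therefore at most $C\{h^{2\alpha}+(nmh)^{-1}+n^{-1}\}$. ∎

**Proof of Theorem 1(b).** Here $h\ge1/M$ by (A.1), and $(nm^2h)^{-1}=h^{2\alpha}$. Any bounded multiple of $w_Q$ is admissible of type one. We work on the intersection of the finitely many events from Lemma A.3 used below.

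Let $P(s)=X(s)'\vartheta$ be the Taylor polynomial of $f$ at $t_0$. Then $|P-f^*|\le Ch^\alpha$ on the smoothing window, and

$$
\hat\Gamma_Q\vartheta-\hat\zeta_Q=\iint w_QX(\tilde u+f^*\tilde g)+\iint w_QX(P-f^*)\tilde g .
$$

The first term has $L^2$ norm $O(h^\alpha)$ by the second bound of Lemma A.3. So does the second term, by the first bound applied to $w_QX(P-f^*)/h^\alpha$ and the boundedness of $v^*$.

Since $g$ is Lipschitz, some retained interval $Q$ has $|g(t,t_0)|\ge\eta/2$ throughout, with constant sign. For this interval,

$$
\iint w_QXX'v^*=\Big\{|Q|^{-1}\int_Qg(t,t_0)\,dt\Big\}H+o(1).
$$

By Lemma A.3, $\hat\Gamma_Q$ differs from this matrix by $O(n^{-2/5})$ in every $L^k$. Hence the selected matrix has smallest singular value at least $c$, except with negligible probability. On that event,

$$
|\hat f^\dagger(t_0)-f(t_0)|\le C\sum_Q|\hat\Gamma_Q\vartheta-\hat\zeta_Q| ,
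$$

and the right side has $L^2$ norm $O(h^\alpha)$. ∎

**Proof of Theorem 2.** For $\hat g$ we have $h\ge n^{-1/4}\ge1/M$, and (3.2) is admissible of type $d$. The moment conditions on $K$ give $\iint wv^*=g(t_0,s_0)+O(h^\beta)$. By Lemma A.3, the risk is at most

$$
C\Big(h^{2\beta}+\frac1{nh^{d-1}}+\frac1{nm^2h^d}\Big)\le Ch^{2\beta},
$$

which is the stated bound.

For $\hat q$, let $\Pi_\nu$ be the residual projection in bin $\nu$. It is $\mathcal F_\nu$-measurable, and $I-\Pi_\nu$ has rank at most $CM$. By (A.1), $\operatorname{tr}\Pi_\nu\ge N_\nu/2$. Let $\bar\sigma_\nu^2$ be the average of $e^{q(t_i^\circ)}$ over $\mathcal S_\nu$. From (A.2),

$$
\tilde\sigma_\nu^2-\bar\sigma_\nu^2=b_\nu+\frac{\rho_\nu'\Pi_\nu\rho_\nu}{\operatorname{tr}\Pi_\nu}+\xi_\nu,
$$

where

$$
b_\nu=\frac{\sum_i(\Pi_\nu)_{ii}\{e^{q(t_i^\circ)}-\bar\sigma_\nu^2\}}{\operatorname{tr}\Pi_\nu},\qquad
\xi_\nu=\frac{\varepsilon_\nu'\Pi_\nu\varepsilon_\nu-E(\varepsilon_\nu'\Pi_\nu\varepsilon_\nu\mid\mathcal F_\nu)+2\rho_\nu'\Pi_\nu\varepsilon_\nu}{\operatorname{tr}\Pi_\nu}.
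$$

The terms in braces sum to zero and are $O(\delta)$. We may therefore replace $(\Pi_\nu)_{ii}$ by $(\Pi_\nu)_{ii}-1$, which gives $|b_\nu|\le CM\delta/N_\nu\le C(nm)^{-1/2}$.

By (A.3), the middle terms, summed with weights $l_\nu$, have $L^2$ norm at most $C/(nmh)$. The $\xi_\nu$ are martingale differences with conditional variances at most $C(N_\nu+|\rho_\nu|^2)/N_\nu^2$. Their weighted sum thus has second moment at most $C/(nmh)$.

Together with (B.1) for $\psi=e^q$, this bounds the risk of $\hat\sigma^2$ by $C\{h^{2\gamma}+(nmh)^{-1}\}$. The logarithm is Lipschitz on $[e^{-L},e^L]$, so the same bound holds for $\hat q$. ∎

## Appendix C. *Proofs of Theorems 3 and 4*

Take normal innovations, $m_i=m$ and independent uniform unordered times. Unless stated otherwise, $f=q=0$. We omit the subject index when possible and write $S_j=\sum_{k\le j}r_k$.

**Lemma C.1.** Condition (iv) holds, with a constant independent of $m$, in both of the following cases.

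(a) $g=-1+v$, where for every $t$ the supremum norm and the total variation of $v(t,\cdot)$ sum to at most $1/2$.

(b) $g(t,s)=-\chi(t)$, where $0\le\chi\le1$ has a fixed Lipschitz constant $C_1\ge1$.

*Proof.* In (a), $S_j=e_j+\sum_{k<j}v(t_j,t_k)r_k$. Summation by parts gives, conditionally on the times, $\|S_j\|_2\le1+\frac12\max_{k<j}\|S_k\|_2$. Thus $\|S_j\|_2\le2$, and $r_j$ is conditionally normal with variance at most $16$.

In (b), $S_j=\{1-\chi(t_j)\}S_{j-1}+e_j$ and $r_j=e_j-\chi(t_j)S_{j-1}$. Fix $t_j$ and put $x=\chi(t_j)$, which we may assume positive. Let $B$ count the earlier visits within $x/(2C_1)$ of $t_j$. At these visits $\chi\ge x/2$. Hence the variance of $S_{j-1}$, given the times, is at most $(j-1)(1-x/2)^B+2/x$.

With $y=(j-1)x^2$, the conditional variance of $r_j$ is then at most $3+y(1-x/2)^B$. Given $t_j$, $B$ is binomial with $j-1$ trials and success probability at least $x/(2C_1)$. For $k\ge1$,

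$$
E\{y^k(1-x/2)^{kB}\mid t_j\}\le y^ke^{-y/(4C_1)}\le(Ck)^k .
$$

It follows that $E(r_j^{2k}\mid t_j)\le(Ck)^{2k}$, which implies (iv). ∎

**Proof of Theorem 3.** If two models have Kullback–Leibler divergence at most one, the minimax squared error is at least a constant times the squared difference of their targets (Tsybakov, 2009, Theorem 2.2). For a sum of two rates, it suffices to treat each term separately.

Let $\psi$ be smooth and supported on $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. Let $c$ be small. All functions below satisfy (i) when $L$ is large.

*The terms in $nm$.* Take $g=0$. Perturb $f$ by $ch^\alpha\psi((t-t_0)/h)$, or $q$ by $ch^\gamma\psi((t-t_0)/h)$. The divergences are at most $Cc^2nmh^{2\alpha+1}$ and $Cc^2nmh^{2\gamma+1}$. The bandwidths of Section 3.4 give the two bounds.

*The term $n^{-1}$ for $f$.* Let $\psi_1$ be smooth, zero on $(-\infty,1/2]$ and positive on $(1/2,1]$. Put $\Psi(t)=\int_0^t\psi_1$ and $g(t,s)=m^{-1/2}\psi_1(t-s)$. Only visits before $1/2$ act as predictors, and there $r_k=e_k$. The conditional variances are therefore bounded, so (iv) holds.

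Compare the zero mean with $f(t)=cn^{-1/2}\{m^{-1/2}+(1-1/m)\Psi(t)\}$. Writing $f$ also for the vector of its values, the divergence is $\frac n2E|Tf|^2$, and

$$
(Tf)_j=cn^{-1/2}\Big\{m^{-1/2}+(1-1/m)\Psi(t_j)-m^{-1}\sum_{k\ne j}\psi_1(t_j-t_k)\Big\}.
$$

Given the location of one unordered visit, the last two terms together have mean zero and variance $O(1/m)$. The divergence is thus $O(c^2)$, while $f(3/4)$ has order $cn^{-1/2}$.

*The bound over $\Theta^\dagger(t_0)$.* Take $g=-\chi(t)$, with $\chi$ smooth, $0\le\chi\le1$, $\chi=0$ on $[0,t_0+\eta/2]$ and $\chi(1)=1$. By Lemma C.1(b), this defines a model in $\Theta^\dagger(t_0)$. Compare the zero mean with $f=ch^\alpha\psi((t-t_0)/h)$, where $h=(nm^2)^{-1/(2\alpha+1)}$. Then

$$
(Tf)_j=f(t_j)+\chi(t_j)\sum_{k=1}^mf(t_k).
$$

The sum has mean zero and variance $m\int f^2$. The divergence is at most $Cnm^2\int f^2=O(c^2)$, as required.

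*The two terms for $g$.* Compare $g=-1$ with $g=-1+v$. The perturbations below satisfy Lemma C.1(a). Under $g=-1$ we have $S_k=e_k$ and $r_k=e_k-e_{k-1}$, with $e_0=0$. The divergence is

$$
\frac n2E\sum_j\Big\{\sum_{k<j}v(t_j,t_k)r_k\Big\}^2. \tag{C.1}
$$

Since $\mathrm{Cov}(r)\preceq4I$, this is at most $2nm^2\iint_{s<t}v^2$. Put $h=(nm^2)^{-1/(2\beta+d)}$. Take $v=ch^\beta\psi((t-s-t_0+s_0)/h)$ for $d=1$, and $v=ch^\beta\psi((t-t_0)/h)\psi((s-s_0)/h)$ for $d=2$. This proves the first term.

For the second term, take $v(t,s)=a(t)(t-s)$. The inner sum in (C.1) becomes $a(t_j)\sum_{k<j}(t_{k+1}-t_k)e_k$. Given one unordered visit, the sum of squared spacings is at most that formed by the other $m-1$ visits and the endpoints. The latter has mean $2/(m+1)$. Hence (C.1) is at most $n\int a^2$, for every $m$.

For $d=1$ take $a=cn^{-1/2}$. For $d=2$ take $a=ch^\beta\psi((t-t_0)/h)$ with $h=n^{-1/(2\beta+1)}$. Since $t_0-s_0\ge\eta$, the second term follows. ∎

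**Proof of Theorem 4.** If $m<n^2$, then $m^2n^{-2\beta-1}\le n^{-1}$ and Theorem 3 suffices. Suppose $m\ge n^2$. We hide a smooth change in $g$ behind small oscillations at other times.

Fix an interior point $(t_0,s_0)$ and put $s_k=s_0+k\eta/4$ for $k=1,2,3$. Choose smooth functions with values in $[0,1]$ as follows:

- $\chi=1$ on $[0,s_1]$ and $\chi=0$ on $[s_2,1]$;
- $\psi_0(s_0)=1$ and $\psi_0=0$ on $[s_1,1]$;
- $a=0$ on $[0,s_3]$ and $a(t_0)=1$.

Divide $[s_2,s_3]$ into $J=\lceil C_2n\rceil$ equal intervals, with $C_2$ a large constant. Let $\psi_1,\dots,\psi_J$ be rescaled copies of one smooth bump with values in $[0,1]$. Each is supported on its interval and equals one on the middle third. Put $A=\min(J^{-\beta},m^{-1/2})$. For $|\theta|\le1$ and $b\in[-1,1]^J$, define

$$
g_{\theta,b}(t,s)=-\chi(t)+a(t)\Big\{\theta\psi_0(s)+A\sum_lb_l\psi_l(s)\Big\}.
$$

These functions satisfy (i), and $g_{\theta,b}(t_0,s_0)=\theta$.

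Let $\mathcal D$ consist of all times and all responses up to $s_3$. Its law does not depend on $(\theta,b)$. The later responses are

$$
y_{ij}=e_{ij}+a(t_{ij})(\theta\xi+AZb)_i,\qquad \xi_i=\sum_k\psi_0(t_{ik})r_{ik},\qquad Z_{il}=\sum_k\psi_l(t_{ik})e_{ik}, \tag{C.2}
$$

where $\xi$ and $Z$ are functions of $\mathcal D$.

On $[0,s_1]$ we have $r_k=e_k-e_{k-1}$. Summation by parts bounds the conditional variance of $\xi_i$ by $C$ times the sum of squared spacings. This variance is therefore bounded, and $E\xi_i^2\le C/m$. The conditional variance of $A(Zb)_i$ is at most $A^2m\le1$. Thus (iv) holds after $s_3$, and Lemma C.1(b) gives it up to $s_3$.

Given the times, the $Z_{il}$ are independent centred normal variables. By Chernoff's bound, with probability tending to one all their variances lie between $c'm/J$ and $C'm/J$, where $c'$ and $C'$ depend only on $\eta$. For a fixed unit vector $x$, Bernstein's inequality then gives, conditionally on the times,

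$$
P\{|x'(ZZ'-EZZ')x|>c'm/4\}\le2e^{-cJ}.
$$

A $1/4$-net of the unit sphere has at most $9^n$ points. For large $C_2$, it follows that $ZZ'\succeq(c'm/2)I$ with probability tending to one.

On this event put $z=A^{-1}Z'(ZZ')^{-1}\xi$, so that $AZz=\xi$. By Markov's inequality, with probability at least $0.9$ this vector is defined and satisfies $|z|^2\le Cn/(A^2m^2)$.

Give the $b_l$ independent prior densities $\cos^2(\pi x/2)$ on $[-1,1]$. Each has Fisher information $\pi^2$ for location. Integrating the derivative of the joint density along a line shows that the laws of $b$ and $b+\theta z$ are within total variation distance $\pi|\theta||z|/2$. In (C.2) we have $\theta\xi+AZb=AZ(b+\theta z)$.

Take $\theta=c\min(1,Amn^{-1/2})$ with $c$ small. The prior mixtures of the data laws at $0$ and at $\theta$ are then within total variation distance $0.2$. Every estimator therefore has mean squared error at least $c\theta^2$ at some model in the class. Since $m\ge n$, we have $\theta^2\ge c\min(1,m^2n^{-2\beta-1})$. ∎
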